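\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{threeparttable}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\lat}[1]{\mathcal{C}_{\bZ}(#1)}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\bigo}[1]{\mathcal{O}(#1)}
\newcommand{\bi}[1]{\overleftrightarrow{#1}}
\newcommand{\cone}[1]{\widehat{#1}}
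\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{Minimum Integral Cycle Bases Beyond Opt-In Graphs:\\ A Sharp Threshold at Treewidth Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph is opt-in if, for all nonnegative edge weights, one of its minimum cycle bases is integral. Riccardi and Lindner showed that opt-in graphs form a minor-closed class on which a minimum integral cycle basis can be found in polynomial time. We show that one additional vertex makes this problem NP-hard, and we locate the onset of hardness exactly for several graph parameters.

First, we study graphs that become series-parallel after the deletion of two vertices. They have treewidth at most four, and deleting one vertex makes them opt-in. Every integer $d\ge2$ is the determinant of the unique minimum cycle basis of such a graph with $\bigo{\log d}$ vertices. On these graphs, the minimum integral and the minimum forward integral cycle basis problems are NP-hard, even for unit weights and bounded pathwidth. Under the Exponential Time Hypothesis, they cannot be solved in time $2^{o(n/\log n)}$ on $n$ vertices.

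Second, we show that these restrictions are tight: graphs of treewidth at most three, apex graphs, and graphs without a $K_5$ minor are opt-in. At treewidth at most three, the forward problem is polynomial as well. As a consequence, a class closed under minors and clique-sums either consists of opt-in graphs or has an NP-hard minimum integral cycle basis problem.
\end{abstract}

\vspace{\baselineskip}
\noindent
\emph{Keywords:} integral cycle bases, forward cycle bases, opt-in graphs, treewidth, graph minors, NP-hardness, Exponential Time Hypothesis

\section{Introduction}

A cycle basis is integral if it generates all cycles with integer coefficients. Such bases underlie compact integer programs for periodic timetabling, which led Liebchen \cite{Liebchen2003} to ask for short ones. Over $\bQ$ or $\mathbb F_2$, a minimum cycle basis can be computed in polynomial time \cite{Horton,LRgreedy}. The result need not be integral \cite{LRclasses}, although on planar graphs an integral optimum always exists \cite{HartvigsenMardon,Survey}. The complexity of the minimum integral cycle basis problem is listed as open in the survey of Kavitha et al.\ \cite{Survey}, and again, together with its forward version, by Riccardi and Lindner \cite{RL}.

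Riccardi and Lindner approach the problem through the structure of the graph. They call a graph \emph{opt-in} if integrality costs nothing for any choice of weights. They prove that the problem is polynomial on opt-in graphs, that these graphs are described by a finite set $\cX$ of forbidden minors, and that $K_n$ is opt-in exactly for $n\le7$. One may hope that their algorithm extends to graphs that are close to being opt-in, or that are glued together from small opt-in graphs. Related problems support this hope. Minimum bounded and homologous chains over $\mathbb F_2$ can be found efficiently in complexes whose graph has bounded treewidth \cite{BlackNayyeri}, and graphs excluding a fixed minor have cycle bases of bounded congestion \cite{GenietGiocanti}.

We show that neither extension is possible unless $\mathrm P=\mathrm{NP}$. Both the non-forward and the forward problem are NP-hard on unweighted graphs that become series-parallel after the deletion of two vertices. This settles the two open entries of \cite[Table~1]{RL} within a very narrow class. These graphs are one vertex away from being opt-in, and they are clique-sums of graphs on at most five vertices. Moreover, under the Exponential Time Hypothesis (ETH), their tree structure gives little advantage over exhaustive search. Conversely, lowering the treewidth, the number of vertices to be deleted, or the order of the excluded clique minor by one leaves only opt-in graphs.

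The main step is to carry out integer arithmetic on the triangles of a graph of treewidth four. Expressing formulas as determinants goes back to Valiant \cite{Valiant}. Two-dimensional complexes with torsion of order $d$ on $\bigo{\log d}$ vertices were constructed by Speyer; see \cite[Section~2.2]{LofanoLutz}. Our task is to realize such arithmetic, and binary choices, with only two vertices outside a series-parallel graph, and to make the relevant triangles the lightest cycles. The reduction then uses the encoding of sets by primes that is known from \textsc{Subset Product} \cite[Problem SP14]{GareyJohnson}.

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:det}, we build the arithmetic gadgets and realize every determinant. Section~\ref{sec:hard} contains the NP-hardness proof and the ETH lower bound. The matching positive results are proved in Section~\ref{sec:optin}, and the resulting thresholds are collected in Section~\ref{sec:class}. Section~\ref{sec:conclusion} lists open questions.

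\section{Preliminaries and notation}\label{sec:prelim}

Graphs are finite and simple and carry an arbitrary reference orientation. Weights are nonnegative, and rational in algorithmic statements. We identify a walk in $G$ with its signed incidence vector in $\bZ^{E(G)}$, so that a cycle determines a vector up to sign. The triangle traversed as $u,v,x,u$ is written $[u,v,x]$. For a set $S$ of vectors, $\gen S$ denotes the lattice of their integer combinations. The \emph{cycle lattice} $\lat G$ is generated by all cycles of $G$. It consists of the integer circulations, and the fundamental cycles of any spanning forest form a basis of it.

\begin{definition}[cycle bases and determinants]
A \emph{cycle basis} of $G$ is a set $\cB$ of cycles that is a basis of $\lat G\otimes\bQ$. Its \emph{determinant} is the index of $\gen\cB$ in $\lat G$, and $\cB$ is \emph{integral} if this index is $1$. The weight of $\cB$ is the sum of the weights of its cycles.
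\end{definition}

These are the \emph{directed} cycle bases of \cite{Survey,RL}. A \emph{minimum cycle basis} is one of least weight among all of them.

Digraphs may have antiparallel arcs. Their structural parameters, such as treewidth, refer to the underlying simple graph. A cycle basis of a digraph is \emph{forward} if it consists of directed cycles. One exists if and only if each block is strongly connected or a single arc, and then a minimum one can be found in polynomial time \cite{Gleiss}.

\begin{definition}[integrality problem, opt-in graphs]
The \emph{(forward) integrality problem} asks whether a given weighted graph (digraph) has a minimum (forward) cycle basis that is integral. A graph is \emph{opt-in} \cite{RL} if the answer to the integrality problem is yes for all weights.
\end{definition}

Both integrality problems are in NP, because determinants and the weight of a minimum (forward) cycle basis can be computed in polynomial time \cite{LRgreedy,Gleiss}. For the same reason, they reduce to finding a minimum (forward) integral cycle basis.

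We use the optimality criterion for matroid bases in the following form.

\begin{observation}\label{obs:greedy}
A cycle basis is minimum if and only if, for every $\tau$, its members of weight at most $\tau$ span over $\bQ$ all cycles of weight at most $\tau$. If no two cycles have equal weight, it is unique. The same holds for forward cycle bases and directed cycles.
\end{observation}

As in \cite[Section~4]{RL}, let $\bi G$ be the digraph with both arcs $(u,v)$ and $(v,u)$ for every edge $uv$ of $G$.

\begin{observation}\label{obs:proj}
Sending each arc $(u,v)$ to the edge $uv$ traversed from $u$ to $v$ defines a surjective homomorphism $\proj\colon\lat{\bi G}\to\lat G$. The directed $2$-cycles form a basis of its kernel. The other directed cycles are mapped onto the cycles of $G$.
\end{observation}

A graph is \emph{series-parallel} if it has treewidth at most two. It is \emph{apex} if it can be made planar by deleting at most one vertex, and \emph{$2$-apex series-parallel} if it can be made series-parallel by deleting at most two vertices. If $G=G_1\cup G_2$ and $G_1\cap G_2$ is a complete graph, possibly empty, then $G$ arises by \emph{gluing} $G_1$ and $G_2$ along a clique. A \emph{clique-sum} may in addition delete edges of that clique. Gluing does not increase the maximum of the two treewidths.

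\section{Determinants of minimum cycle bases}\label{sec:det}

For a series-parallel graph $H$, let $\cone H$ be obtained by adding two adjacent vertices $a,b$ and joining both to all vertices of $H$. For a vertex $v$ and an edge $uv$ of $H$, put
\[
h(v)\coloneqq[a,b,v],\qquad p(u,v)\coloneqq[a,u,v],\qquad q(u,v)\coloneqq[b,u,v].
\]
The triangles $h(v)$ and $p(u,v)=-p(v,u)$ are the fundamental cycles of the star at $a$. Taking one orientation per edge, they form the \emph{standard basis} of $\lat{\cone H}$. The remaining triangles of $\cone H$ are
\begin{equation}\label{eq:triangles}
q(u,v)=p(u,v)+h(u)-h(v),\qquad [u,v,x]=p(u,v)+p(v,x)-p(u,x).
\end{equation}
We think of the $h(v)$ as variables, and of each triangle placed in a basis as a linear equation. An edge of a triangle of $H$ is \emph{private} if it lies in no other triangle of $H$.

\subsection{Arithmetic gadgets}

\begin{definition}[gadget]\label{def:gadget}
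Let $N\in\bZ$. An \emph{$N$-gadget} consists of a series-parallel graph $H$, two adjacent \emph{terminals} $s,t\in V(H)$, an \emph{output} $z\in V(H)$, and a set $F$ of triangles of $\cone H$ such that:
\begin{enumerate}
\item[(G1)] $F$ and the three further triangles $h(s),h(t),p(s,t)$ form a basis of $\lat{\cone H}$;
\item[(G2)] $h(z)\equiv h(t)-N\,h(s)$ modulo $\gen F$;
\item[(G3)] every triangle of $F$ that lies in $H$ has a private edge other than $st$.
\end{enumerate}
\end{definition}

The set $F$ alone imposes no equation on the terminals. Adding the triangle $h(z)$ imposes $h(t)=N\,h(s)$.

\begin{example}\label{ex:zero}
The single edge $st$ with $F=\emptyset$ and $z=t$ is a $0$-gadget.
\end{example}

To \emph{attach} a gadget to an ordered pair $(u,v)$ of adjacent vertices of a graph $H_0$, we take a new copy of the gadget and identify $s$ with $u$, $t$ with $v$, and $st$ with $uv$.

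\begin{observation}\label{obs:attach}
Let $H$ arise from a series-parallel graph $H_0$ by attaching gadgets with triangle sets $F_1,\dots,F_k$ to edges of $H_0$. Then $H$ is series-parallel, and the private edges from (G3) remain private. Furthermore, $F_1,\dots,F_k$ and the standard basis of $\lat{\cone{H}_0}$ together form a basis of $\lat{\cone H}$. Indeed, the standard basis of a new gadget meets that of the current graph exactly in $h(s),h(t),p(s,t)$, and (G1) lets us replace its other members by the triangle set of the gadget.
\end{observation}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=6mm,inner sep=0pt},g/.style={line width=1.8pt}]
\node[v] (s) at (0,0) {$s$};
\node[v] (x) at (1.5,1.5) {$x$};
\node[v] (t) at (3,0) {$t$};
\draw (s)--(t);
\draw[g] (s)--node[above left]{$M$}(x);
\draw[g] (x)--node[above right]{$N$}(t);
\begin{scope}[xshift=6cm]
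\node[v] (s2) at (0,0) {$s$};
\node[v] (r2) at (4,0) {$r$};
\node[v] (x2) at (2,2) {$x$};
\node[v] (t2) at (2,0.8) {$t$};
\node[v] (y2) at (2,-1.2) {$y$};
\draw (s2)--(r2) (s2)--(t2) (t2)--(r2);
\draw[dashed] (x2)--(r2) (y2)--(r2);
\draw[g] (s2)--node[above left]{$M$}(x2);
\draw[g] (s2)--node[below left]{$N$}(y2);
\end{scope}
\end{tikzpicture}
\caption{The graphs $H_0$ for $MN$ (left) and $M+N-1$ (right). Gadgets are attached to the bold edges. The dashed edges are the new private edges.}\label{fig:frames}
\end{figure}

\begin{lemma}[Products and sums]\label{lem:arith}
From an $M$-gadget and an $N$-gadget, one obtains
\begin{enumerate}
\item an $MN$-gadget, by attaching them to a graph on three vertices;
\item an $(M+N-1)$-gadget, by attaching them to a graph on five vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_1,z_1$ and $F_2,z_2$ belong to the $M$-gadget and the $N$-gadget, respectively. In both cases, the new terminals are the vertices $s,t$ of Figure~\ref{fig:frames}, the new output is $z_2$, and $F$ consists of $F_1\cup F_2$ and some additional triangles. By Observation~\ref{obs:attach}, we may compute modulo $\gen{F_1\cup F_2}$ in the standard basis of $\lat{\cone H_0}$.

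For the product, let $H_0$ be the triangle on $s,x,t$. Attach the $M$-gadget to $(s,x)$ and the $N$-gadget to $(x,t)$. The additional triangles are $p(s,x)$, $p(x,t)$ and $h(z_1)\equiv h(x)-M\,h(s)$. Together with $h(s),h(t),p(s,t)$, they form a basis of the quotient, which gives (G1). Modulo $\gen F$, we have
\[
h(z_2)\equiv h(t)-N\,h(x)\equiv h(t)-MN\,h(s),
\]
which is (G2). No additional triangle lies in $H$, so (G3) is inherited.

For the sum, let $H_0$ consist of an edge $sr$ and three vertices $t,x,y$, each adjacent to $s$ and $r$. Attach the $M$-gadget to $(s,x)$ and the $N$-gadget to $(s,y)$. The nine additional triangles are listed below and expanded by \eqref{eq:triangles}.
\[
\begin{array}{@{}l@{\qquad}l@{}}
\toprule
\text{additional triangle} & \text{consequence modulo }\gen F\\
\midrule
p(t,r) & p(t,r)\equiv0\\
q(t,r)=p(t,r)+h(t)-h(r) & h(r)\equiv h(t)\\
h(z_1)\equiv h(x)-M\,h(s) & h(x)\equiv M\,h(s)\\
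p(s,x) & p(s,x)\equiv0\\
q(x,r)=p(x,r)+h(x)-h(r) & p(x,r)\equiv h(t)-M\,h(s)\\
{}[s,x,r]=p(s,x)+p(x,r)-p(s,r) & p(s,r)\equiv h(t)-M\,h(s)\\
p(y,r) & p(y,r)\equiv0\\
{}[s,y,r]=p(s,y)+p(y,r)-p(s,r) & p(s,y)\equiv h(t)-M\,h(s)\\
q(s,y)=p(s,y)+h(s)-h(y) & h(y)\equiv h(t)-(M-1)\,h(s)\\
\bottomrule
\end{array}
\]
The standard basis of $\lat{\cone H_0}$ has twelve members: $h(s),h(t),p(s,t)$ and the nine left-hand sides in the second column. Each row introduces exactly one of these nine, with coefficient $\pm1$. The change of basis is therefore triangular and unimodular, which proves (G1). The last row yields
\[
h(z_2)\equiv h(y)-N\,h(s)\equiv h(t)-(M+N-1)\,h(s).
\]
Finally, the only additional triangles in $H$ are $[s,x,r]$ and $[s,y,r]$. Their edges $xr$ and $yr$ are private.
\end{proof}

\begin{lemma}[Small gadgets]\label{lem:small}
For every integer $N\ge1$, an $N$-gadget with $\bigo{\log(N+1)}$ vertices and pathwidth at most $12$ can be constructed in time polynomial in $\log(N+1)$.
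\end{lemma}

\begin{proof}
Starting from Example~\ref{ex:zero}, Lemma~\ref{lem:arith} gives gadgets for
\[
-1=0+0-1,\qquad -2=-1+0-1,\qquad 1=(-1)(-1),\qquad 2=(-1)(-2),
\]
with $3$, $6$, $7$ and $10$ non-terminal vertices, respectively. For $N\ge2$, let $K=\lceil N/2\rceil$. From a $K$-gadget we obtain a gadget for $K\cdot2$ and, if $N$ is odd, one for $2K+0-1$. Hence $N$ is reached from $1$ in $\bigo{\log N}$ steps.

Each step attaches the previous gadget to a graph on at most $13$ vertices that contains both the old and the new terminals. The vertex set of the $1$-gadget, followed by the vertex sets of these graphs, is a path decomposition.
\end{proof}

\subsection{Selecting triangles by weights}

We next choose weights under which a minimum cycle basis has to impose all equations in a set $F$ and may choose the remaining ones from a set $U$.

\begin{lemma}[Forced and optional triangles]\label{lem:weights}
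Let $H$ be series-parallel, and let $F$ and $U$ be disjoint sets of triangles of $\cone H$ such that
\begin{enumerate}
\item $F$ is linearly independent and $F\cup U$ spans $\lat{\cone H}\otimes\bQ$;
\item every triangle of $F$ that lies in $H$ has a private edge;
\item every triangle of $U$ has the form $h(v)$.
\end{enumerate}
Then one can construct in polynomial time a $2$-apex series-parallel graph with unit weights whose minimum cycle bases have exactly the determinants
\[
\{\det(F\cup U')\mid U'\subseteq U,\ F\cup U'\text{ is a cycle basis of }\cone H\}.
\]
This graph has $\bigo{|V(H)|}$ vertices, and its pathwidth exceeds that of $H$ by at most five. If $U=\emptyset$, its minimum cycle basis is unique.
\end{lemma}

\begin{proof}
We first construct a weighted graph $G\supseteq\cone H$. For every triangle $T\in F\cup U$ that does not lie in $H$, add a new vertex $c_T$, its \emph{center}, adjacent to the three vertices of $T$. For every triangle of $F$ that lies in $H$, mark one private edge. Put
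\[
w(e)\coloneqq\begin{cases}
6&\text{if $e$ is marked or incident with a center $c_T$, $T\in F$,}\\
7&\text{if $e$ is incident with a center $c_T$, $T\in U$,}\\
8&\text{if $e$ is an unmarked edge of $H$,}\\
9&\text{if $e$ is an edge of $\cone H$ incident with $a$ or $b$.}
\end{cases}
\]
A triangle through $c_T$ weighs at most $6+6+9=21$ if $T\in F$, and exactly $7+7+9=23$ if $T\in U$. A triangle of $F$ in $H$ weighs $6+8+8=22$. Every other cycle weighs at least $24$: the other triangles of $H$ have no marked edge, a triangle of $\cone H$ through $a$ or $b$ weighs at least $9+9+6$, and any four edges weigh at least $4\cdot6$.

Let $T^1,T^2,T^3$ be the triangles through $c_T$, in any order, oriented so that $T=T^1+T^2+T^3$. Let $S$ be the set of all $T^1$ and $T^2$. The values of an integer circulation on the three edges at $c_T$ are matched by a unique integer combination of $T^1$ and $T^2$. Hence $S$ is independent, and
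\begin{equation}\label{eq:split}
\lat G=\lat{\cone H}\oplus\gen S,\qquad T^3\equiv T\pmod{\gen S}.
\end{equation}
By \eqref{eq:split} and the first assumption, the cycles of weight at most $22$ are independent, and those of weight at most $23$ span. By Observation~\ref{obs:greedy}, a cycle basis $\cB$ of $G$ is minimum if and only if it contains all cycles of weight at most $22$ and none of weight more than $23$. In particular, it is unique if $U=\emptyset$.

A minimum cycle basis $\cB$ covers all three edges at each center, so it contains at least two of the triangles there. We may thus choose the numbering so that $S\subseteq\cB$. Let $U'\coloneqq\{T\in U\mid T^3\in\cB\}$. Modulo $\gen S$, the set $\cB\setminus S$ is $F\cup U'$. By \eqref{eq:split}, $F\cup U'$ is a cycle basis of $\cone H$ with the same determinant as $\cB$. Conversely, given a cycle basis $F\cup U'$ of $\cone H$, replace each member $T$ that has a center by $T^3$, and add $S$. This yields a minimum cycle basis of $G$ with the same determinant.

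In $G-\{a,b\}$, the neighborhood of each center is a vertex or an edge of $H$, so this graph is series-parallel. To obtain unit weights, replace each edge $e$ by a path of $w(e)$ edges. This preserves cycles, their weights and determinants. After deleting $a$ and $b$, we are left with a subdivision of $G-\{a,b\}$ together with pendant and isolated paths, which is again series-parallel.

The size bound holds because $\cone H$ has treewidth at most four and hence $\bigo{|V(H)|}$ edges and triangles. For the pathwidth, add $a$ and $b$ to all bags of a path decomposition of $H$. Place each center in its own copy of a bag containing its triangle. Then treat each subdivided edge in a sequence of copies of a bag containing its ends, with at most two subdivision vertices per copy.
\end{proof}

\begin{theorem}[Every determinant occurs]\label{thm:det}
For every integer $d\ge2$, there is a $2$-apex series-parallel graph on $\bigo{\log d}$ vertices whose minimum cycle basis for unit weights is unique and has determinant $d$.
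\end{theorem}

\begin{proof}
Take the $d$-gadget of Lemma~\ref{lem:small}. Modulo $\gen F$, the triangles $h(z),h(t),p(s,t)$ become $h(t)-d\,h(s),\,h(t),\,p(s,t)$. By (G1), adding them to $F$ gives a cycle basis of $\cone H$ with determinant $d$. Apply Lemma~\ref{lem:weights} to this basis, with $U=\emptyset$.
\end{proof}

Thus, at treewidth four, the determinant of a minimum cycle basis can be exponential in the number of vertices and can involve any prime.

\section{NP-hardness of the Minimum Integral Cycle Basis Problem at Treewidth Four}\label{sec:hard}

An instance of \textsc{Exact Cover} consists of nonempty sets $S_1,\dots,S_m\subseteq\{1,\dots,k\}$, where we may assume $m\ge2$. The question is whether some subfamily partitions $\{1,\dots,k\}$. We call $\ell\coloneqq k+\sum_i|S_i|$ the \emph{size} of the instance. The problem is NP-complete \cite{Karp}.

\begin{lemma}[Encoding exact covers]\label{lem:reduction}
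From an instance of \textsc{Exact Cover} of size $\ell$, one can construct in polynomial time a $2$-apex series-parallel graph $G$ with unit weights, $\bigo{\ell\log\ell}$ vertices and pathwidth at most $20$, such that $G$ has an integral minimum cycle basis if and only if an exact cover exists.
\end{lemma}

\begin{proof}
Let $\pi_1,\dots,\pi_k$ be the first $k$ odd primes, and define
\[
R\coloneqq\prod_{j=1}^k\pi_j,\qquad N_i\coloneqq\prod_{j\in S_i}\pi_j,\qquad N_I\coloneqq\prod_{i\in I}N_i\quad\text{for }I\subseteq\{1,\dots,m\}.
\]
Then $I$ indexes an exact cover if and only if $N_I=R$.

Let $H_0$ be the path $x_0x_1\cdots x_m$ together with the edges $x_0x_i$ for $2\le i\le m$. This graph is series-parallel. We obtain $H$ by attaching the following gadgets from Lemma~\ref{lem:small}:
\begin{itemize}
\item to each pair $(x_{i-1},x_i)$, a $1$-gadget with output $y_i$ and an $N_i$-gadget with output $z_i$;
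\item to $(x_0,x_m)$, an $(R+1)$-gadget with output $z$.
\end{itemize}
Let $F_0$ consist of the triangle sets of all gadgets and of $p(u,v)$ for all edges $uv$ of $H_0$. By Observation~\ref{obs:attach}, $F_0$ and the triangles $h_i\coloneqq h(x_i)$, $0\le i\le m$, form a basis of $\lat{\cone H}$. Modulo $\gen{F_0}$, we have
\begin{equation}\label{eq:options}
h(y_i)\equiv h_i-h_{i-1},\qquad h(z_i)\equiv h_i-N_ih_{i-1},\qquad h(z)\equiv h_m-(R+1)h_0 .
\end{equation}
These classes are nonzero and pairwise different, so the $2m+1$ triangles are distinct and lie outside $F_0$. Put
\[
F\coloneqq F_0\cup\{h(z)\},\qquad U\coloneqq\{h(y_i),h(z_i)\mid1\le i\le m\}.
\]
The set $F$ is independent, and a cycle basis $F\cup U'$ with $U'\subseteq U$ has $|U'|=m$. We distinguish two kinds of $m$-element sets $U'$.

Suppose first that $U'$ contains both $h(y_i)$ and $h(z_i)$ for some $i$. As $N_i$ is odd, their classes in \eqref{eq:options} agree modulo $2$. So $F\cup U'$ is dependent or has even determinant, and it is not an integral basis.

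Otherwise, $U'$ contains exactly one triangle from each pair. Let $I\coloneqq\{i\mid h(z_i)\in U'\}$. The equations in $U'$ successively eliminate $h_1,\dots,h_m$ and give $h_m=N_Ih_0$. Therefore
\[
\lat{\cone H}/\gen{F\cup U'}\;\cong\;\bZ/(N_I-R-1)\bZ .
\]
The number $N_I-R-1$ is odd and hence nonzero. Thus $F\cup U'$ is a cycle basis with determinant $|N_I-R-1|$. It is integral if and only if $N_I\in\{R,R+2\}$. The case $N_I=R+2$ cannot occur, since a prime factor of $N_I$ would then be an odd common divisor of $R$ and $R+2$.

We have shown that $F\cup U$ spans, and that some $F\cup U'$ is an integral basis precisely when an exact cover exists. The private edges are provided by Observation~\ref{obs:attach}. Lemma~\ref{lem:weights} now yields $G$.

Each $\pi_j$ is bounded by a polynomial in $\ell$, so $H$ has $\bigo{\log R+\sum_i\log N_i}=\bigo{\ell\log\ell}$ vertices. For $i=1,\dots,m$, list the bags of the two gadgets at $(x_{i-1},x_i)$, each enlarged by $x_0,x_{i-1},x_i$. Then list the bags of the last gadget, enlarged by $x_0,x_m$. This shows that $H$ has pathwidth at most $15$, so $G$ has pathwidth at most $20$.
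\end{proof}

By the sparsification lemma \cite{IPZ}, the ETH implies that \textsc{3-Sat} on formulas with $c$ clauses cannot be solved in time $2^{o(c)}$.

\begin{theorem}[Hardness]\label{thm:hard}
Consider $2$-apex series-parallel graphs and digraphs with unit weights and pathwidth at most $20$. On these instances:
\begin{enumerate}
\item The integrality problem and the forward integrality problem are NP-complete. Hence the minimum integral and the minimum forward integral cycle basis problems are NP-hard.
\item Unless the ETH fails, none of these four problems can be solved in time $2^{o(n/\log n)}$, where $n$ is the number of vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
For graphs, the first statement follows from Lemma~\ref{lem:reduction}. For digraphs, we use the lifting of \cite[Lemma~4.4]{RL}. Let $G$ be the graph of Lemma~\ref{lem:reduction}, and give $\bi G$ unit weights. Its $2$-cycles are independent and lighter than all other directed cycles, so every minimum forward cycle basis contains them. By Observation~\ref{obs:proj}, the forward cycle bases containing all $2$-cycles are exactly the sets obtained by directing the members of a cycle basis of $G$ and adding the $2$-cycles. This operation preserves the determinant and increases the weight by $2|E(G)|$. Thus $G$ and $\bi G$ have the same answer.

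For the second statement, we recall a reduction of linear size from \textsc{3-Sat} to \textsc{Exact Cover}. The elements are the variables, the clauses, and the occurrences of literals. For each variable and each truth value, one set contains the variable and the occurrences that this value makes false. For each occurrence $o$ in a clause $C$, there are the sets $\{o\}$ and $\{o,C\}$. An exact cover chooses a value for each variable and a true occurrence in each clause, and any such choice extends to an exact cover by singletons.

A formula with $c$ clauses thus gives $\ell=\bigo c$ and $n=\bigo{c\log c}$. An algorithm running in time $2^{o(n/\log n)}$ would solve \textsc{3-Sat} in time $2^{o(c)}$.
\end{proof}

\begin{observation}
For the non-forward problem, the exponent is optimal up to logarithmic factors. A simple graph with $n$ vertices and total weight $W$ has a weakly fundamental, and hence integral, cycle basis of weight $\bigo{W\log n}$ \cite{Rizzi}. For unit weights and treewidth four, $W=\bigo n$. Trying all families of cycles of total length $\bigo{n\log n}$ takes time $2^{\bigo{n\log^2n}}$.
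\end{observation}

\begin{observation}
The graphs of Lemma~\ref{lem:reduction} always have a minimum cycle basis of odd determinant, so the optima over $\bQ$ and over $\mathbb F_2$ agree. The integrality problem therefore remains NP-complete for minimum cycle bases over $\mathbb F_2$, the variant suggested in \cite[Observation~5.7]{RL}.
\end{observation}

Deciding whether a graph has an integral minimum cycle basis for \emph{all} weights is polynomial \cite[Corollary~5.6]{RL}. By Theorem~\ref{thm:hard}, the same question for unit weights alone is NP-complete.

\section{Integrality below the threshold}\label{sec:optin}

We now show that the instances of Theorem~\ref{thm:hard} are as simple as possible in several respects. A sublattice $L$ of a lattice $\Lambda$ is \emph{saturated} if $\Lambda/L$ is torsion-free. For positive weights $w$, let $L_\tau(G,w)\subseteq\lat G$ be generated by the cycles of weight at most $\tau$. We call $w$ \emph{generic} if distinct edge sets have distinct weights.

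The next two lemmas are stated for connected graphs. They hold with the same proofs for strongly connected digraphs, where cycles, paths and walks are to be read as directed, and bases as forward.

\begin{lemma}[Saturation criterion]\label{lem:criterion}
Suppose that $L_\tau(G,w)$ is saturated for all positive $w$ and all $\tau$. Then, for all nonnegative weights, $G$ has an integral minimum cycle basis, and one can be found in polynomial time.
\end{lemma}

\begin{proof}
Let first $w$ be positive and generic, and let $\cB$ be the minimum cycle basis. A cycle $C\notin\cB$ is a rational combination of lighter cycles, by Observation~\ref{obs:greedy}. By saturation, it is an integer combination of lighter cycles. Induction on the weight gives $C\in\gen\cB$, so $\cB$ is integral.

For arbitrary $w$, we perturb as in \cite[Proposition~5.3]{RL} and add $2^i\varepsilon$ to the weight of the $i$-th edge. For small $\varepsilon>0$, the new weights are positive and generic, and their minimum cycle basis is also minimum for $w$. For integer weights on $m$ edges, $\varepsilon=1/(m2^{m+1})$ suffices. One call to a minimum cycle basis algorithm \cite{LRgreedy,Gleiss} then finds the basis.
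\end{proof}

\begin{lemma}[Metric completion]\label{lem:metric}
Let $G$ be a connected spanning subgraph of $G^*$, with positive weights $w$. Give each edge of $G^*$ from $u$ to $v$ the weight $d(u,v)$, the distance in $(G,w)$. Then $L_\tau(G,w)$ is saturated if and only if $L_\tau(G^*,d)$ is.
\end{lemma}

\begin{proof}
Consider any positively weighted graph $G'$ with an edge $e$ from $u$ to $v$ and a $u$-$v$-path $P$ that avoids $e$ and is no heavier than $e$. Then
\[
\lat{G'}=\lat{G'-e}\oplus\gen{e-P}.
\]
Let $C$ be a cycle through $e$ of weight at most $\tau$. Substituting $P$ for $e$ turns $C$ into a closed walk $C'$ in $G'-e$ of weight at most $\tau$. Hence $C'\in L_\tau(G'-e)$, and $C-C'=\pm(e-P)$. It follows that $L_\tau(G')$ equals $L_\tau(G'-e)\oplus\gen{e-P}$ if such a cycle exists, and $L_\tau(G'-e)$ otherwise. In either case, deleting $e$ does not affect saturation.

Now delete from $G$, one at a time, the edges that are not shortest paths between their ends. Then insert all missing edges of $G^*$ with the weights $d$. No step changes the distances, and the previous paragraph applies to each step.
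\end{proof}

Let $\cA$ be the smallest class that contains the apex graphs and is closed under gluing along cliques with at most three vertices. It is closed under taking induced subgraphs.

For positive generic weights, shortest paths are unique. A cycle is then \emph{isometric} if it contains the shortest path between any two of its vertices. The first part of the next proof combines two classical facts: isometric cycles are fundamental cycles of shortest path trees \cite{Horton}, and they do not cross in the plane \cite{HartvigsenMardon}. See also \cite{Survey}.

\begin{lemma}[Isometric cycles]\label{lem:isometric}
Let $G\in\cA$ have positive generic weights under which every edge is a shortest path. Then every set $S$ of isometric cycles generates a saturated sublattice of $\lat G$.
\end{lemma}

\begin{proof}
Suppose first that $G$ is apex. We may assume that $G$ is connected. Let $G-a$ be embedded in the plane, and let $\cT$ be the shortest path tree rooted at $a$. Restricting vectors to the edges outside $\cT$ identifies $\lat G$ with $\bZ^{E(G)\setminus E(\cT)}$. Let $\Gamma$ be the matrix whose rows are the members of $S$ in these coordinates. We show that $\Gamma$ is totally unimodular. Its nonzero invariant factors are then $1$, so its rows generate a saturated lattice.

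An isometric cycle through $a$ contains the tree path from $a$ to each of its vertices. It therefore has exactly one edge outside $\cT$, and its row is a unit vector up to sign.

Let $C,C'\in S$ be distinct and avoid $a$. They share the shortest path between any two common vertices, so $C\cap C'$ is empty or a path. The curve $C'\setminus C$ is thus connected and lies on one side of $C$. Consequently, the open discs bounded by these cycles are pairwise nested or disjoint. Arrange the discs in a tree by inclusion, with the whole plane as the root, and identify each cycle with the arc from its disc to the parent. Assign each face of $G-a$ to the smallest node containing it.

Orient the cycles counterclockwise. The entry of $C$ at an edge $e$ of $G-a$ is $1$ if only the face to the left of $e$ lies inside $C$, it is $-1$ if only the face to the right does, and it is $0$ otherwise. So the column of $e$ is the signed incidence vector of the tree path between the nodes of these two faces. These columns form a network matrix, and network matrices are totally unimodular \cite[Section~19.3]{Schrijver}. Up to signs, $\Gamma$ arises from this matrix by deleting columns, adding zero columns, and adding unit rows. Hence $\Gamma$ is totally unimodular.

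We continue by induction on the construction of $G$. Let $G$ arise by gluing $G_1,G_2\in\cA$ along a clique with at most three vertices. Let $T$ be that clique if it is a triangle, and let $T=0$ otherwise. Every chordless cycle lies in $G_1$ or in $G_2$, and the chordless cycles generate $\lat G$. Therefore
\[
\lat G=\lat{G_1}+\lat{G_2},\qquad\lat{G_1}\cap\lat{G_2}=\gen T.
\]
Since every edge is a shortest path, isometric cycles are chordless and triangles are isometric. Let $S_i$ be the set of members of $S$ in $G_i$. They are isometric in $G_i$, and $S=S_1\cup S_2$. With $Q_i\coloneqq\lat{G_i}/\gen{S_i}$, we obtain
\[
\lat G/\gen S\;\cong\;(Q_1\oplus Q_2)/\gen{(T,-T)}.
\]
By induction, applied to $S_i$ and to $S_i\cup\{T\}$, both $Q_i$ and $Q_i/\gen T$ are free. So the class of $T$ in each $Q_i$ is zero or primitive. The same is then true of $(T,-T)$ in $Q_1\oplus Q_2$, and the quotient is free.
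\end{proof}

\begin{theorem}[Opt-in classes]\label{thm:optin}
Every subgraph of a graph in $\cA$ is opt-in. In particular, apex graphs, graphs without a $K_5$ minor, and graphs of treewidth at most three are opt-in.
\end{theorem}

\begin{proof}
It suffices to consider a connected spanning subgraph of a graph $G^*\in\cA$. By Lemmas~\ref{lem:criterion} and~\ref{lem:metric}, we must show that $L_\tau(G^*,d)$ is saturated whenever $d$ is positive and every edge is a shortest path.

Increase $\tau$ slightly without reaching the next cycle weight. Add a small $\varepsilon>0$ to all edge weights, which makes every edge the unique shortest path between its ends. Then perturb further to make the weights generic. If the changes are small enough, the set of cycles of weight at most $\tau$ stays the same.

A cycle that is not isometric has two vertices whose shortest path is lighter than both paths between them along the cycle. It is then the sum of two lighter closed walks, and hence an integer combination of lighter cycles. So $L_\tau$ is generated by isometric cycles, and Lemma~\ref{lem:isometric} applies.

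By Wagner's theorem \cite{Wagner}, a graph without a $K_5$ minor is a subgraph of a graph obtained from planar graphs and copies of the cubic eight-vertex graph $V_8$ by gluing along cliques with at most three vertices. Deleting a vertex of $V_8$ leaves only four vertices of degree three, so $V_8$ is apex by Kuratowski's theorem. Finally, graphs of treewidth at most three have no $K_5$ minor.
\end{proof}

\begin{proposition}[Forward bases at treewidth three]\label{prop:forward}
Let $D$ be a digraph of treewidth at most three that has a forward cycle basis. For all nonnegative weights, $D$ has an integral minimum forward cycle basis, and one can be found in polynomial time.
\end{proposition}

\begin{proof}
Treating the blocks separately, we may assume that $D$ is strongly connected. Its underlying graph is a spanning subgraph of a chordal graph $G$ without a clique on five vertices. Such a graph belongs to $\cA$. By the directed versions of Lemmas~\ref{lem:criterion} and~\ref{lem:metric}, it suffices to show that $L\coloneqq L_\tau(\bi G,d)$ is saturated whenever $d$ is positive and every arc is a shortest directed path.

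A directed cycle $C$ with at least four vertices has a chord $uv$. Closing its $u$-$v$-path with $(v,u)$ and its $v$-$u$-path with $(u,v)$ gives directed cycles $C_1$ and $C_2$. If $C_0$ is the $2$-cycle on $uv$, then $C=C_1+C_2-C_0$. These three cycles have fewer arcs than $C$ and are no heavier. Hence $L$ is generated by $2$-cycles and directed triangles, and $\proj(L)$ is generated by triangles of $G$. Lemma~\ref{lem:isometric}, applied with generic and nearly uniform weights, shows that $\proj(L)$ is saturated.

Call an arc \emph{light} if its $2$-cycle weighs at most $\tau$. Every arc of a directed cycle of weight at most $\tau$ is light, so all vectors in $L$ are supported on light arcs. Let $X\in\lat{\bi G}$ satisfy $kX\in L$ for some $k\ge1$. As $\proj(L)$ is saturated, there is $Y\in L$ with $\proj(Y)=\proj(X)$. By Observation~\ref{obs:proj}, $X-Y$ is an integer combination of $2$-cycles. It is supported on light arcs, so it lies in $L$. Thus $X\in L$.
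\end{proof}

\section{Classification by structural parameters}\label{sec:class}

Combining the previous two sections gives exact thresholds.

\begin{table}[htbp]
\centering
\begin{threeparttable}
\renewcommand{\arraystretch}{1.25}
\caption{Complexity of the minimum integral cycle basis problem on restricted classes.}
\label{tab:thresholds}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Class} & \textbf{Opt-in, hence in P} & \textbf{NP-hard}\tnote{$\dagger$}\\
\midrule
Treewidth at most $k$ & $k\le3$\tnote{*} & $k\ge4$\\
No $K_k$ minor & $k\le5$ & $k\ge6$\\
Planar after deleting at most $k$ vertices & $k\le1$ & $k\ge2$\\
Series-parallel after deleting at most $k$ vertices & $k\le1$\tnote{*} & $k\ge2$\\
Opt-in after deleting at most $k$ vertices & $k=0$ \cite{RL} & $k\ge1$\\
\bottomrule
\end{tabular}
\begin{tablenotes}
\item[*] The forward problem is in P as well.
\item[$\dagger$] Even for unit weights, and also for the forward problem.
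\end{tablenotes}
\end{threeparttable}
\end{table}

\begin{corollary}\label{cor:table}
The classification in Table~\ref{tab:thresholds} holds.
\end{corollary}

\begin{proof}
The positive entries in the first four rows follow from Theorem~\ref{thm:optin}, Lemma~\ref{lem:criterion} and Proposition~\ref{prop:forward}. The last one is \cite[Proposition~5.3]{RL}.

If $G-\{a,b\}$ is series-parallel, then it is planar, and $G$ has treewidth at most four and therefore no $K_6$ minor. Moreover, $G-a$ has treewidth at most three and is opt-in. All hardness entries thus follow from Theorem~\ref{thm:hard}.
\end{proof}

The series-parallel graph in Theorem~\ref{thm:hard} cannot be replaced by an outerplanar one either, unless $\mathrm P=\mathrm{NP}$. If $G-\{a,b\}$ is outerplanar, then $G-a$ is planar, and $G$ is opt-in.

For classes closed under minors and clique-sums, the algorithm of Riccardi and Lindner covers every case that is not NP-hard.

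\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\mathcal G$ be a class of graphs closed under minors and clique-sums. If $K_5\notin\mathcal G$, then all graphs in $\mathcal G$ are opt-in. If $K_5\in\mathcal G$, then the minimum integral cycle basis problem is NP-hard on $\mathcal G$, even for unit weights.
\end{theorem}

\begin{proof}
In the first case, no graph in $\mathcal G$ has a $K_5$ minor, and Theorem~\ref{thm:optin} applies. In the second case, $\mathcal G$ contains all graphs of treewidth at most four, and Theorem~\ref{thm:hard} applies.
\end{proof}

We also obtain information on the forbidden minors for opt-in graphs.

\begin{corollary}
Every graph in $\cX$ has a $K_5$ minor and is not apex. Some graph in $\cX$ is $2$-apex series-parallel. In particular, the least treewidth of a graph in $\cX$ is four.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:optin}. The graph of Theorem~\ref{thm:det} for $d=2$ is not opt-in, so it has a minor in $\cX$. Minors of $2$-apex series-parallel graphs are again of this kind.
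\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}

Two vertices added to a series-parallel graph suffice to simulate integer arithmetic in its cycle lattice. This produces minimum cycle bases with arbitrary determinants (Theorem~\ref{thm:det}). It also makes the minimum integral cycle basis problem NP-hard, forward or not, with a nearly exponential lower bound under the ETH (Theorem~\ref{thm:hard}). Unless $\mathrm P=\mathrm{NP}$, the tractability of opt-in graphs therefore extends neither to graphs with one further vertex (Corollary~\ref{cor:table}) nor to any class closed under minors and clique-sums that contains a graph which is not opt-in (Theorem~\ref{thm:dichotomy}).

We have not classified all minor-closed classes. Natural next cases are graphs of bounded genus and graphs with a feedback vertex set of bounded size. For pathwidth, the problem is polynomial at three and NP-hard at $20$, a bound that we did not try to optimize. Finally, our reduction creates only a small gap in the objective value, and we do not know whether the problem admits a polynomial-time approximation scheme on graphs of bounded treewidth.

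\begin{thebibliography}{99}

\bibitem{BlackNayyeri}
M.~Black and A.~Nayyeri.
Finding minimum bounded and homologous chains in simplicial complexes with bounded-treewidth 1-skeleton.
arXiv:2107.10339, 2021.

\bibitem{GareyJohnson}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}.
Freeman, 1979.

\bibitem{GenietGiocanti}
C.~Geniet and U.~Giocanti.
Basis number of graphs excluding minors.
arXiv:2601.05195, 2026.

\bibitem{Gleiss}
P.~M. Gleiss, J.~Leydold, and P.~F. Stadler.
Circuit bases of strongly connected digraphs.
\emph{Discussiones Mathematicae Graph Theory}, 23:241--260, 2003.

\bibitem{HartvigsenMardon}
D.~Hartvigsen and R.~Mardon.
The all-pairs min cut problem and the minimum cycle basis problem on planar graphs.
\emph{SIAM Journal on Discrete Mathematics}, 7:403--418, 1994.

\bibitem{Horton}
J.~D. Horton.
A polynomial-time algorithm to find the shortest cycle basis of a graph.
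\emph{SIAM Journal on Computing}, 16:358--366, 1987.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{Survey}
T.~Kavitha, C.~Liebchen, K.~Mehlhorn, D.~Michail, R.~Rizzi, T.~Ueckerdt, and K.~A. Zweig.
Cycle bases in graphs: characterization, algorithms, complexity, and applications.
\emph{Computer Science Review}, 3:199--243, 2009.

\bibitem{Liebchen2003}
C.~Liebchen.
Finding short integral cycle bases for cyclic timetabling.
Preprint 2003/12, Institut f\"ur Mathematik, TU Berlin, 2003.

\bibitem{LRgreedy}
C.~Liebchen and R.~Rizzi.
A greedy approach to compute a minimum cycle basis of a directed graph.
\emph{Information Processing Letters}, 94:107--112, 2005.

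\bibitem{LRclasses}
C.~Liebchen and R.~Rizzi.
Classes of cycle bases.
\emph{Discrete Applied Mathematics}, 155:337--355, 2007.

\bibitem{LofanoLutz}
D.~Lofano and F.~H. Lutz.
Hadamard matrix torsion.
arXiv:2109.13052, 2021.

\bibitem{RL}
G.~Riccardi and N.~Lindner.
Characterizations and complexity of minimum forward and integer cycle bases.
arXiv:2609.02317, 2026.

\bibitem{Rizzi}
R.~Rizzi.
Minimum weakly fundamental cycle bases are hard to find.
\emph{Algorithmica}, 53:402--424, 2009.

\bibitem{Schrijver}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{Valiant}
L.~G. Valiant.
Completeness classes in algebra.
In \emph{Proceedings of the 11th ACM Symposium on Theory of Computing}, pages 249--261, 1979.

\bibitem{Wagner}
K.~Wagner.
\"Uber eine Eigenschaft der ebenen Komplexe.
\emph{Mathematische Annalen}, 114:570--590, 1937.

\end{thebibliography}

\end{document}
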